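# The largest possible gap between the spinodal and information-theoretic transitions on Poissonian random hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an inference problem on a sparse random graph, an informative solution of the cavity equations can appear well before the signal becomes recoverable. We determine how large this gap can be. We consider planted models with a finite alphabet, $k$-wise interactions, and Poisson degrees that carry no information on the labels. Hard constraints are allowed and no convexity is assumed. We prove that if reconstruction is possible on the tree of average degree $d$, then weak recovery is possible on the graph at every degree above $kd$. Moreover, once a vanishing fraction of the labels is revealed to break the symmetries, the optimal accuracy at these degrees is at least the accuracy of tree reconstruction at degree $d$. For stochastic block models the factor is 2. For every $k$ the factor $k$ is optimal, already with two labels. For Ising variables with a global spin-flip symmetry, the ratio of the two thresholds is at most $(1+o(1))\,k/\ln k$ as $k\to\infty$, and this is attained along even $k$. The estimators we construct are not efficient.

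## I. Introduction

A label hidden at a vertex of a sparse random graph can be estimated in two settings. In the inference problem one sees the whole graph and no labels; the standard example is the stochastic block model (SBM) [2]. In the reconstruction problem one sees a deep tree-like neighborhood of the vertex, together with all the labels on its boundary [3]. The same cavity equations describe both problems, but different solutions of them may be relevant.

Ricci-Tersenghi, Semerjian and Zdeborová [1] organized the resulting phase diagrams into a typology. In their discontinuous scenarios a branch of accurate solutions appears at a spinodal point $c_{\rm sp}$. It describes the tree problem at once, and the graph problem only beyond an information-theoretic threshold $c_{\rm IT}$. Their expansions around the Kesten–Stigum (KS) transition give the distance between these two points where it is small, for instance near the critical asymmetry of the two-group SBM. A local expansion cannot say how large the distance may become.

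One direction of the comparison is well understood. Non-reconstruction on the tree rules out recovery on the graph in the symmetric SBM [4, 5], and the thresholds are ordered in the same way for a large class of factor graphs [6]. In the other direction, recovery in the SBM is possible above the KS threshold [7]. This settles the matter when the KS bound is tight on the tree, as for two or three symmetric groups [4, 5, 8].

Below the KS threshold, the two problems have been studied separately. On the graph there are first and second moment bounds [7, 9], and a variational formula under a convexity hypothesis that excludes assortative models [6, 10]. The direct extension of that formula to non-convex models is false [11]. Comparing these results with asymptotics on the tree gives a ratio of thresholds tending to 2 for colorings with many colors [9, 12]. For a family of Boolean constraints obeying Fourier decay conditions, the ratio of the satisfiability and reconstruction thresholds is of order $k/\ln k$ [13]. We know of no earlier bound on the ratio of the two thresholds that holds for all models.

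This paper gives such a bound, with the optimal constant, for the models of [1] with Poisson degrees. Knowing all the distant labels is never worth more than multiplying the number of edges by $k$. Up to a vanishing fraction of revealed labels, this holds for the accuracy as well as for the threshold, so it also constrains the diagrams with a hybrid-hard phase. For $k=2$, the asymmetric two-group SBM of [1] is extremal in the limit of large asymmetry. For the spin-flip symmetric Ising models of [1] the bound improves to $(1+o(1))\,k/\ln k$.

The proof uses no formula for the free energy. It interpolates between edges and one-body side information, as in [14], and uses the pinning lemma [10, 15]. The quantity we follow along the interpolation is the conditional entropy of the informative Belief Propagation (BP) fixed point. Its derivative has a sign without any convexity assumption.

Section II explains the factor $k$ heuristically, and Sec. III defines the models and states the results. The general bound is proved in Sec. IV and its refinement for Ising variables in Sec. V. Section VI contains the extremal examples and Sec. VII some open questions. Two technical arguments are deferred to the Appendices.

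## II. The gap for a scalar order parameter

This section is only a guide and is not used in the proofs.

In a dense problem with $k$-wise interactions, the accuracy evolves as $a\mapsto F(c\,a^{k-1})$, where $c$ is the signal-to-noise ratio and $F\ge0$ is increasing. The free entropy of a value $a_0$, relative to the trivial solution, is proportional to
$$\int_0^{a_0} a^{k-2}\,[F(c\,a^{k-1})-a]\,da .$$

Suppose that $a_0$ is a fixed point at $c_0$, and take $c=kc_0$. Then $F(ca^{k-1})\ge a_0$ as soon as $a^{k-1}\ge a_0^{k-1}/k$. The integral is therefore at least
$$a_0^k\Big[\frac{1-1/k}{k-1}-\frac1k\Big]=0 .$$
This suggests that $c_{\rm IT}\le k\,c_{\rm sp}$, with equality when $F$ is a step function.

Our proof follows a more operational version of this count. The informative fixed point can be sustained by $dN$ pieces of side information, one for each message entering a vertex. We show that an edge is worth at least one such piece, and $dN$ edges make a hypergraph of average degree $kd$.

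## III. Cavity equations and main results

### A. The inference problems

A model consists of an alphabet $\chi$ of $q$ labels, a positive prior $\bar\eta$, an integer $k\ge2$, and a law $p_{\rm j}$ on $\chi^k$. This law is invariant under permutations of its arguments and has marginals $\bar\eta$. Put
$$w(\tau_1,\dots,\tau_k)=\frac{p_{\rm j}(\tau_1,\dots,\tau_k)}{\bar\eta_{\tau_1}\cdots\bar\eta_{\tau_k}} .$$
The function $w$ may vanish. We extend it multilinearly to the simplex $\Delta$ of laws on $\chi$, identifying a label with its point mass. Thus $w(\eta,\bar\eta,\dots,\bar\eta)=1$. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

The labels $\sigma_1,\dots,\sigma_N$ are independent with law $\bar\eta$. Given $\sigma$, an *edge* is a tuple $e\in[N]^k$ drawn with probability $N^{-k}w(\sigma_e)/W$. The normalization $W=W(\sigma)$ tends to 1 in probability. On the exponentially unlikely event $W<1/2$ we draw $e$ uniformly instead.

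The hypergraph $G(d)$ consists of ${\rm Poi}(dN/k)$ edges, independent given $\sigma$. For $k=2$ this is the SBM with affinity matrix $d\,w$ and equal average degrees, in the version that allows loops and repeated edges. Estimators may use independent randomness. In particular they can split $G(d+d')$ into copies of $G(d)$ and $G(d')$ that are independent given $\sigma$.

The *bias* of a set $A\subset[N]$ is
$$\max_\tau\Big|\frac1N\sum_{i\in A}\big(\mathbb 1\{\sigma_i=\tau\}-\bar\eta_\tau\big)\Big| .$$
*Weak recovery* is possible at degree $d$ if one can compute from $G(d)$ alone a partition into a bounded number of classes such that, for some fixed $\delta>0$, with high probability (w.h.p.) some class has bias at least $\delta$. Let $d_{\rm det}$ be the infimum of such degrees.

To speak of accuracy one must break the symmetries of the model. We do so by revealing the labels of $s_N=o(N)$ independent uniform vertices, and we write $\mu_i$ for the resulting posterior law of $\sigma_i$. The accuracy is $\mathbb E\,N^{-1}\sum_i|\mu_i-\bar\eta|^2$.

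The model is *undetectable* at degree $d$ if, for every $s_N=o(N)$, every set computed from $G(d)$ and the revealed labels has bias tending to 0 in probability. This implies $d_{\rm det}\ge d$. It also implies that the accuracy vanishes, as one sees by taking $A=\{i:\mu_i(\tau)>\bar\eta_\tau\}$.

### B. The cavity equations

Locally $G(d)$ converges to a tree in which each vertex has ${\rm Poi}(d)$ child edges. Below a label $\sigma$, the $k-1$ other labels of an edge have law $p_{\rm c}(\cdot|\sigma)=p_{\rm j}(\sigma,\cdot)/\bar\eta_\sigma$.

Let $P^{(r)}_d$ be the law of the posterior of the root, given the tree and the labels at depth $r$. These posteriors form a reverse martingale, so $P_d^{(r)}$ converges to a law $P_d$, the *informative fixed point*. We set
$$a_{\rm inf}(d)=\int|\eta-\bar\eta|^2\,dP_d(\eta),\qquad d_{\rm rec}=\inf\{d:P_d\ne\delta_{\bar\eta}\}.$$
In the first-order scenario of [1], with the degree as signal-to-noise ratio, $d_{\rm rec}$ and $d_{\rm det}$ are $c_{\rm sp}$ and $c_{\rm IT}$.

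A law $Q$ on $\Delta$ with mean $\bar\eta$ defines the *$Q$-channel*, which on input $\tau$ outputs $\eta$ with law $(\eta_\tau/\bar\eta_\tau)\,Q(d\eta)$. A *$Q$-factor* at a vertex of label $\sigma$ is obtained by drawing $k-1$ labels from $p_{\rm c}(\cdot|\sigma)$ and passing each through this channel. Its output $(\eta^2,\dots,\eta^k)$ has density $w(\sigma,\eta^2,\dots,\eta^k)$ with respect to $Q^{\otimes(k-1)}$. Given several factors, indexed by $b$, the posterior is
$$\eta_\sigma=\frac1{\mathcal Z}\,\bar\eta_\sigma\prod_b w(\sigma,\eta^{b,2},\dots,\eta^{b,k}).\tag{1}$$
The normalization $\mathcal Z$ is the density of the inputs with respect to the product measure.

Let $F_d(Q)$ be the law of (1) for ${\rm Poi}(d)$ $Q$-factors. The cavity equation reads $P_d^{(r+1)}=F_d(P_d^{(r)})$.

Write $Q\preceq Q'$ if $\int g\,dQ\le\int g\,dQ'$ for all continuous convex $g$. For such $g$, the function $\mathcal Z g(\eta)$ is continuous, and it is convex in each input of (1). The law of (1) is therefore continuous and $\preceq$-increasing in the law of each input. This is the usual monotonicity of density evolution [16]. By continuity, $F_d(P_d)=P_d$.

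### C. Main results

#### 1. Arbitrary discrete variables

**Theorem 1.** *Consider any model of Sec. III A, and let $t>kd>0$.*

*(a) If $P_d\neq\delta_{\bar\eta}$, weak recovery is possible at degree $t$. Hence*
$$d_{\rm det}\le k\,d_{\rm rec}.$$

*(b) There is a sequence $s_N=o(N)$ such that the marginals given $G(t)$ and $s_N$ revealed labels satisfy, for every continuous convex $g$,*
$$\liminf_{N\to\infty}\ \mathbb E\,\frac1N\sum_i g(\mu_i)\ \ge\ \int g\,dP_d .$$

*(c) If $q=2$, or if $p_{\rm j}$ is invariant under all permutations of the alphabet, then (b) holds for every sequence $s_N\to\infty$.*

Taking $g(\eta)=|\eta-\bar\eta|^2$ shows that the optimal accuracy at degree $t$ is asymptotically at least $a_{\rm inf}(d)$. Taking $g(\eta)=\max_\tau\eta_\tau$ gives the same comparison for the probability of a correct guess.

In the language of [1], if BP at degree $t$ is less accurate than $a_{\rm inf}(d)$ for some $d<t/k$, then $t$ lies in a hard or hybrid-hard phase. This criterion involves the tree alone.

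#### 2. Ising variables with a spin-flip symmetry

Let $\chi=\{\pm1\}$ and $p_{\rm j}(-\tau)=p_{\rm j}(\tau)$. Write $m=\eta_+-\eta_-$, and let $\lambda(d)=1-\int m^2\,dP_d>0$ be the mean squared error of tree reconstruction.

**Theorem 2.** *For these models:*

*(a) The conclusions of Theorem 1 also hold for every $t>(3+2/\lambda(d))\,d$, whatever the value of $k$.*

*(b) As $k\to\infty$, uniformly over the models,*
$$d_{\rm det}\le\Big(1+O\big(1/\sqrt{\ln k}\big)\Big)\frac{k}{\ln k}\,d_{\rm rec}.$$

#### 3. Optimality

**Theorem 3.** *(a) Fix $k\ge2$ and $\delta\in(0,1)$. Let $\chi=\{0,1\}$, $\bar\eta_1=p$, and*
$$w(\tau)=1-\prod_{i=1}^k\frac{\tau_i-p}{1-p},\qquad d_p=\frac{\ln(1/p)}{p^{k-1}} .$$
*For all sufficiently small $p$, the tree accuracy $a_{\rm inf}((1+\delta)d_p)$ is at least $1-\delta$ times its maximal value $2p(1-p)$, while the model is undetectable at degree $(1-\delta)k\,d_p$. In particular $d_{\rm det}/d_{\rm rec}\to k$ as $p\to0$.*

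*(b) For XORSAT, that is $\chi=\{\pm1\}$ with uniform prior and $w=1+\tau_1\cdots\tau_k$, one has $d_{\rm det}/d_{\rm rec}=(1+o(1))\,k/\ln k$ as $k\to\infty$ along even integers.*

For $k=2$, the model in (a) is the asymmetric SBM of [1] with $|\overline m|=1-2p$ and the most negative eigenvalue allowed, $-p/(1-p)$.

Theorem 1 also turns the second moment method on the graph into a bound on the tree. For a coupling $R$ of $\bar\eta$ with itself, set
$$W_2(R)=\sum_{\tau,\tau'\in\chi^k}w(\tau)w(\tau')\prod_iR(\tau_i,\tau_i'),\qquad d_2=\inf_{R:\,W_2(R)>1}\frac{{\rm KL}(R\,\|\,\bar\eta\otimes\bar\eta)}{\ln W_2(R)} .$$

**Corollary 4.** *For every model of Sec. III A, $d_{\rm rec}\ge d_2$.*

## IV. Exchanging side information for edges

Throughout this section $d$ is fixed and $P=P_d$. All random objects depend implicitly on $N$. An observation is *fresh* if, given $\sigma$, it is independent of the other objects under consideration.

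### A. The value of an edge and of a hint

A *hint* is a uniform vertex together with a $P$-factor at that vertex. Let $Y(u)$ be a collection of ${\rm Poi}(uN)$ hints, independent given $\sigma$. A random field $x\in\Delta^N$ has *type $Q$* if the empirical law of the pairs $(\sigma_i,x_i)$ converges weakly, in probability, to $\eta_\tau Q(d\eta)$.

We want to compare what a fresh edge and a fresh hint reveal about an unknown object $X$, given some data $D$. Three estimates of a label enter: its posterior $\alpha$ given $D$, its posterior $\beta$ given $(D,X)$, and the value $x$ of a field computed from $(D,X)$.

Accordingly, call a law $\Gamma$ of $(\tau,\alpha,\beta,x)\in\chi\times\Delta^3$ *$Q$-calibrated* if:

- the law of $\tau$ given $\alpha$ is $\alpha$;
- the law of $\tau$ given $z=(\alpha,\beta,x)$ is $\beta$;
- the pair $(\tau,x)$ has law $x_\tau Q(dx)$.

With $\Lambda(y)=y\ln y$, define
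$$\mathcal E(\Gamma)=\int\big[\Lambda(w(\beta_1,\dots,\beta_k))-\Lambda(w(\alpha_1,\dots,\alpha_k))\big]\,d\Gamma^{\otimes k},$$
$$\mathcal H(\Gamma)=\int\big[\Lambda(w(\beta,\eta^2,\dots,\eta^k))-\Lambda(w(\alpha,\eta^2,\dots,\eta^k))\big]\,d\Gamma\,dP^{\otimes(k-1)} .$$

Given integers $\Theta_N\to\infty$, let $U$ consist of $s$ fresh revealed labels, where $s$ is uniform in $\{0,\dots,\Theta_N-1\}$. The next lemma follows from the pinning lemma and is proved in Appendix A.

**Lemma 5.** *Let $X$ be discrete, and let $x$ be a field of type $Q$ that is a function of $(D,X)$. Let $\alpha_i$ and $\beta_i$ be the laws of $\sigma_i$ given $(D,U)$ and given $(D,X,U)$. Every subsequence has a further subsequence along which the empirical law of $(\sigma_i,\alpha_i,\beta_i,x_i)$ converges in distribution to a random $\Gamma$ that is almost surely $Q$-calibrated. Along it, for a fresh edge $e$ and a fresh hint $y$,*
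$$I(X;e\,|\,D,U)\to\mathbb E\,\mathcal E(\Gamma),\qquad I(X;y\,|\,D,U)\to\mathbb E\,\mathcal H(\Gamma).$$

Say that $Q$ has *exchange rate* $\rho>0$ if $\mathcal E(\Gamma)\ge\rho\,\mathcal H(\Gamma)$ for every $Q$-calibrated $\Gamma$. Since this concerns each $\Gamma$ separately, we never need $\Gamma$ to concentrate.

To interpret the two functionals, draw $(\tau_1,\dots,\tau_k)$ from $p_{\rm j}$. Given these labels, draw independently $z_i=(\alpha_i,\beta_i,x_i)$ from $\Gamma(\cdot|\tau_i)$, and $\xi_i$ from the $P$-channel with input $\tau_i$. Put
$$c_j=I(z_1;z_2,\dots,z_{j+1}\,|\,\alpha_1),\qquad\text{so that}\quad 0=c_0\le c_1\le\dots\le c_{k-1}.$$

**Lemma 6.** *For every calibrated $\Gamma$,*
$$\mathcal E(\Gamma)\ge\sum_{j=0}^{k-1}c_j,\qquad\mathcal H(\Gamma)=I(z_1;\xi_2,\dots,\xi_k\,|\,\alpha_1).\tag{2}$$
*In particular $P$ has exchange rate 1.*

*Proof.* The density of $(z_1,\dots,z_k)$ with respect to the product of its marginals is $w(\beta_1,\dots,\beta_k)$. If $z_i$ is replaced by $\alpha_i$ or by $\xi_i$, the same holds with $\beta_i$ replaced by $\alpha_i$ or by $\xi_i$. Each integral of $\Lambda$ above is therefore a total correlation, that is, the divergence of a joint law from the product of its marginals.

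The total correlation of $k$ variables is that of any $k-1$ of them, plus their mutual information with the remaining one. Refining one variable from $\alpha_i$ to $z_i$ thus increases it by $I(z_i;\text{the others}\,|\,\alpha_i)$. This gives the formula for $\mathcal H$. Refining the $k$ variables one after the other gives
$$\mathcal E(\Gamma)=\sum_{i=1}^k I(z_i;z_1,\dots,z_{i-1},\alpha_{i+1},\dots,\alpha_k\,|\,\alpha_i)\ge\sum_{i=1}^kc_{i-1}.$$

If $Q=P$, then $(z_1,\xi_2,\dots,\xi_k)$ has the same law as $(z_1,x_2,\dots,x_k)$. Since $x_i$ is a function of $z_i$, we get $\mathcal H\le c_{k-1}\le\mathcal E$. ∎

### B. The interpolation

**Lemma 7.** *Suppose that $Q$ has exchange rate $\rho$. Let $X$ be discrete with $H(X|D)<\infty$, and suppose that some function of $(D,X)$ is a field of type $Q$. Then, for fixed $\varepsilon>0$ and fresh observations,*
$$H\big(X\,|\,D,G(k\varepsilon/\rho)\big)\le H\big(X\,|\,D,Y(\varepsilon)\big)+o(N).$$

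*Proof.* Take $\Theta_N=\lceil\sqrt N\rceil$. For $u\in[0,\varepsilon]$ let
$$D_u=\big(D,\,Y(\varepsilon-u),\,G(ku/\rho)\big),\qquad\Phi(u)=H(X|D_u,U).$$
The numbers of added hints and edges are independent Poisson variables with means $(\varepsilon-u)N$ and $uN/\rho$. Differentiating the Poisson weights gives
$$\frac1N\Phi'(u)=I(X;y\,|\,D_u,U)-\frac1\rho\,I(X;e\,|\,D_u,U).$$

Apply Lemma 5 to $D_{u_N}$, for an arbitrary sequence $u_N$. By the definition of the exchange rate, $\limsup_N\sup_u\Phi'(u)/N\le0$. Hence $\Phi(\varepsilon)\le\Phi(0)+o(N)$. Removing $U$ changes each entropy by at most $\Theta_N\ln q$. ∎

### C. Following the informative fixed point

Lemma 7 requires the exchanged hints to be fresh, so $X$ must not depend on them. We therefore remove the hints in thin layers, and redefine $X$ before each removal.

Fix an integer $J$ and put $\varepsilon=d/J$. Let $G_1,G_2,\dots$ be copies of $G(\varepsilon)$ and $Y_1,\dots,Y_J$ copies of $Y(\varepsilon)$, all independent given $\sigma$. For $0\le j\le J$ consider the system
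$$S_j=(G_1,\dots,G_j;\ Y_{j+1},\dots,Y_J).$$
Its local limit is a tree in which each vertex has ${\rm Poi}(j\varepsilon)$ child edges and ${\rm Poi}(d-j\varepsilon)$ hints.

Let $T_j$ be the cavity map of this tree. It satisfies $T_j(P)=P$, and $T_j(Q)\preceq F_d(Q)$ whenever $Q\succeq P$. By monotonicity and induction,
$$P\preceq T_j^{\,r}(Q)\preceq P_d^{(r)}\qquad\text{for all }Q\succeq P\text{ and }r\ge0.\tag{3}$$
All the systems $S_j$ thus have the same informative fixed point $P$. Set $\delta_r=\int|\eta|^2\,d(P_d^{(r)}-P)$, which tends to 0.

The *sites* of $S_j$ are the vertices $i$, and the incidences $(i,e)$ with $e$ an edge of $S_j$ containing $i$. At each site define a value $X^{j,r}\in\Delta$ as follows. Explore $S_j$ from $i$ to depth $r$, omitting $e$ if the site is $(i,e)$. If the result is a tree, compute by (1) the posterior of $\sigma_i$ given the true labels at depth $r$ and the hints at smaller depths. Otherwise take $\bar\eta$.

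For fixed radius, the neighborhoods of one or two random sites, with their labels, layers and hints, converge in total variation to independent copies of the limiting tree. Choose $r_N\to\infty$ so slowly that, for one site, the total variation distance still vanishes at radius $2r_N$ in the union of all the $S_j$. The *state* of $S_j$ is the array $X^j=X^{j,r_N}$. It is a function of $(\sigma,S_j)$.

If $\eta$ and $\eta'$ are posteriors for nested $\sigma$-fields, the larger one being that of $\eta$, then
$$\mathbb E|\eta-\eta'|^2=\mathbb E|\eta|^2-\mathbb E|\eta'|^2.\tag{4}$$
By (3) and (4), $X^{j,r}$ and $X^j$ differ at a random site by at most $\delta_r+o(1)$ in mean square. The vertex values of $X^{j,r}$ form a field of type $T_j^{\,r}(P_d^{(0)})$, and this law tends to $P$ by (3). Hence the vertex values of $X^j$ form a field of type $P$.

For arrays indexed by sites, write $\|X-X'\|=N^{-1}\sum_{\text{sites}}|X-X'|$. Let $D$ contain $S_j$. We call $X^j$ *decodable from $D$* if there is a discrete random array $\tilde X$ with
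$$\mathbb E\|\tilde X-X^j\|\to0\qquad\text{and}\qquad H(\tilde X|D)=o(N).$$

**Lemma 8.** *Suppose that $X^j$ is decodable from $D$.*

*(i) One can take for $\tilde X$ a deterministic rounding $[X^j]$ of $X^j$, with mesh tending to 0.*

*(ii) If $j<J$ and $D$ also contains $G_{j+1}$, then $X^{j+1}$ is decodable from $D$.*

The proof is in Appendix B. The idea of (ii) is to run BP on $S_{j+1}$, starting from the messages of $S_j$. By (3) this gives nearly the same result as starting from the true labels.

Say that the degree $t$ *decodes* $P$ if there is a discrete field $x$ of type $P$ with $H(x|G(t))=o(N)$. Here the conditioning includes the estimator's random splitting of $G(t)$ into layers.

**Proposition 9.** *Every $t>kd$ decodes $P$.*

*Proof.* Choose $J$ so that $kd+\varepsilon\le t$. We show by induction that $X^j$ is decodable from
$$D_j=(G_1,\dots,G_{kj+1};\ Y_{j+1},\dots,Y_J).$$
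For $j=0$ the state is a function of the hints, so this holds.

Suppose it holds for some $j<J$. Since $j+1\le kj+1$, Lemma 8 gives $H([X^{j+1}]\,|\,D_j)=o(N)$.

Write $D_j=(D,Y_{j+1})$. The state $X^{j+1}$ is a function of $(\sigma,D)$. Therefore $Y_{j+1}$ and the $k$ layers $G_{kj+2},\dots,G_{kj+k+1}$ are fresh for $(D,[X^{j+1}])$. The vertex values of $[X^{j+1}]$ form a field of type $P$. Lemmas 6 and 7 let us replace $Y_{j+1}$ by these $k$ layers, which gives $H([X^{j+1}]\,|\,D_{j+1})=o(N)$.

Finally, $D_J$ contains no hint and has degree $kd+\varepsilon$. Take for $x$ the vertex values of $[X^J]$. ∎

### D. Proof of Theorem 1

We show that if $t'$ decodes $P$, then (a)–(c) hold for every $t>t'$. Let $G=G(t')$, let $x$ be the corresponding field, and put $H_N=H(x|G)=o(N)$.

**Part (b).** Choose $\Theta_N\to\infty$ with $\Theta_N=o(N)$ and $H_N/\Theta_N\to0$. Apply Lemma 5 with $D=G$ and $X=x$. The chain rule over the successive revealed labels gives
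$$\mathbb E\,\frac1N\sum_i{\rm KL}(\beta_i\|\alpha_i)\le\frac{H_N}{\Theta_N}\to0 .$$
So $\alpha=\beta$ under every limit $\Gamma$. Calibration gives $\mathbb E_\Gamma[\beta|x]=x$, and Jensen's inequality then gives $\int g(\alpha)\,d\Gamma\ge\int g\,dP$. More data can only increase $\mathbb E\,g(\mu_i)$, so $s_N=\Theta_N$ works.

**Part (c).** We may assume $P\ne\delta_{\bar\eta}$. Consider the functions $w(\cdot,\eta^2,\dots,\eta^k)$ with all $\eta^i$ in the support of $P$. They include the constant 1, because an isolated root puts $\bar\eta$ in the support. They include a non-constant function, because $F_d(P)\neq\delta_{\bar\eta}$. They therefore span $\mathbb R^\chi$. This is immediate for $q=2$, and in the symmetric case it follows because their span is invariant under permutations of $\chi$.

Take $\Theta_N=s_N$. As in Lemma 7, with fresh edges,
$$\frac Nk\int_0^{t-t'}I\big(x;e\,|\,G,G(u),U\big)\,du\le H_N .$$
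Choose $u_N$ at which the integrand tends to 0, and apply Lemma 5 with $D=(G,G(u_N))$. By Lemma 6, $0\le\mathcal H(\Gamma)\le\mathcal E(\Gamma)=0$ almost surely. Since $\mathbb E_\Gamma[\beta|\alpha]=\alpha$ and $\Lambda$ is strictly convex, $w(\beta,\eta^2,\dots,\eta^k)=w(\alpha,\eta^2,\dots,\eta^k)$ for all $\eta^i$ in the support of $P$. Hence $\alpha=\beta$, and we conclude as in (b).

**Part (a).** Let $P\ne\delta_{\bar\eta}$. We first check that the outputs $\xi_1,\dots,\xi_k$ of Sec. IV A are not independent.

If they were, $w$ would equal 1 on $({\rm supp}\,P)^k$. Fix $\eta^2,\dots,\eta^k$ in the support and put $f=w(\cdot,\eta^2,\dots,\eta^k)$. Taking $\bar\eta$ as first argument gives $\sum_\tau\bar\eta_\tau f(\tau)=1$. The vector $\bar\eta f$ is in the support too, as the posterior of a root with a single factor. Taking it as first argument gives $\sum_\tau\bar\eta_\tau f(\tau)^2=1$. So every such $f$ is identically 1, and $P=F_d(P)=\delta_{\bar\eta}$, a contradiction.

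We can therefore partition $\Delta$ into finitely many cells with $P$-null boundaries, so that the joint law of the cells of $\xi_1,\dots,\xi_k$ is at total variation distance $3\gamma>0$ from the product of its marginals. Color each vertex $i$ by the cell of $x_i$.

Choose $\ell_N=o(N)$ with $H_N/\ell_N\to0$. Let $\mathcal L(G)$ be the list of colorings whose conditional probability given $G$ is at least $e^{-\ell_N}$. It has at most $e^{\ell_N}$ elements. By Markov's inequality it contains the true coloring w.h.p.

For a coloring, let $R$ denote the joint frequencies of labels and colors. A fresh edge shows the colors $(b_1,\dots,b_k)$ with probability
$$\frac1W\sum_\tau w(\tau)\prod_iR(\tau_i,b_i).\tag{5}$$
By Hoeffding's inequality and a union bound, the frequencies of color patterns in a fresh $G(t-t')$ are w.h.p. within $o(1)$ of (5), simultaneously for all colorings in $\mathcal L(G)$.

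Say that a coloring *passes the test* if these frequencies are at distance at least $2\gamma$ from the $k$-th tensor power of its color frequencies. The true coloring passes w.h.p., because $x$ has type $P$. If all the classes of a coloring have bias below $\delta$, then (5) is within $O(\delta)+o(1)$ of that tensor power. For $\delta$ small such a coloring fails. Any coloring of the list that passes the test thus achieves weak recovery. ∎

## V. A better exchange rate for $k$-wise interacting Ising variables

We now assume the spin-flip symmetry and write $\lambda=\lambda(d)$. The proof that $P$ has exchange rate 1 kept only the last term of the sum in (2). We can use the other terms if the field $x$ is more accurate than the hints.

### A. Comparison with an erasure channel

**Lemma 10.** *The law $Q=F_{2d}(P)$ has exchange rate $k\lambda/2$.*

*Proof.* We use van Dijk's criterion for the less noisy order [17], together with the comparison with erasure channels developed in [18].

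Consider a binary-input channel $C$ with prior $\nu=\mathbb P(\tau=+)$. Let $I_\nu(C)$ be its mutual information, and let $v_\nu(C)$ be the fraction of the variance of $\tau$ explained by the output. Direct differentiation gives
$$-\frac{d^2I_\nu(C)}{d\nu^2}=\int\frac{(dC_+-dC_-)^2}{\nu\,dC_++(1-\nu)\,dC_-}=\frac{v_\nu(C)}{\nu(1-\nu)} .\tag{6}$$

Let $\Gamma$ be $Q$-calibrated, and consider the channels $\tau\mapsto\xi$ and $\tau\mapsto z$. Put $v=v_\nu(\xi)$ and $b=2\nu-1$. Since $P$ is invariant under $m\mapsto-m$,
$$v=\int\frac{(1-b^2)\,m^2}{1-b^2m^2}\,dP\le1-\lambda .$$

Because $F_d(P)=P$, the $Q$-channel is equivalent to two independent uses $\xi,\xi'$ of the $P$-channel. Let $u$ be $\tau$ standardized under the prior $\nu$, and let $f(\xi)=\mathbb E[u|\xi]$. As the input is binary, $\mathbb E[f(\xi)|u]=vu$. The statistic $S=f(\xi)+f(\xi')$ then has $\mathbb E[uS]=2v$ and $\mathbb E[S^2]=2v+2v^2$. Therefore
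$$v_\nu(z)\ge v_\nu(x)\ge\frac{2v}{1+v}\ge\frac{v}{1-\lambda/2}.$$

By (6), the function $\nu\mapsto(1-\lambda/2)I_\nu(z)-I_\nu(\xi)$ is concave. Now let $V$ be any variable that is independent of the output given $\tau$, and let $\nu_V=\mathbb P(\tau=+|V)$. Then $I(V;\text{output})=I_\nu-\mathbb E\,I_{\nu_V}$. Jensen's inequality gives, for every prior,
$$I(V;\xi)\le(1-\lambda/2)\,I(V;z).$$
The right side is the information carried by a copy of $z$ that is erased with probability $\lambda/2$.

In the formula (2) for $\mathcal H$, replace $\xi_2,\dots,\xi_k$ one at a time by such erased copies of $z_2,\dots,z_k$. At each step apply the last inequality with $V=z_1$, conditionally on $\alpha_1$ and on the other $k-2$ outputs. This yields $\mathcal H\le\mathbb E\,c_{k-1-K}$, where $K\sim{\rm Bin}(k-1,\lambda/2)$ counts the erasures.

Since $c_j$ is non-decreasing, $(K+1)\,c_{k-1-K}\le\sum_jc_j\le\mathcal E$. Finally $\mathbb E[1/(K+1)]\le2/(k\lambda)$. ∎

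### B. Proof of Theorem 2(a)

We repeat the induction of Proposition 9 with different data. From the start they contain $G_1,\dots,G_J$, all the hints, and a further independent hypergraph $G'=G(2d)$.

At step $j$, Lemma 8 shows that $X^{j+1}$ is decodable. Apply (1) at each vertex to its edges in $G'$, using the vertex values of $[X^{j+1}]$ as inputs. Given $\sigma$, the hypergraph $G'$ is independent of these values, and the limiting normalization in (1) is almost surely positive. The result is therefore a field of type $F_{2d}(P)$.

By Lemmas 7 and 10, we may replace $Y_{j+1}$ by a fresh $G(2\varepsilon/\lambda)$. After $J$ steps no hint is left, and the total degree is $d+2d+2d/\lambda$. This degree decodes $P$, so Sec. IV D applies. ∎

### C. Proof of Theorem 2(b)

Part (a) suffices unless $\lambda$ is very small. In that case each edge is informative enough for a first moment argument. Put
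$$Z=\sum_{\tau\in\chi^{k-1}}\sqrt{p_{\rm c}(\tau|+)\,p_{\rm c}(\tau|-)},\qquad h=d(1-Z),\qquad B={\rm KL}(p_{\rm j}\,\|\,\bar\eta^{\otimes k}).$$

**A small error forces a large $h$.** Let $L_\pm$ be the laws of the first generation of the tree, with its labels, given the root label. Let $S=\frac12\ln(dL_+/dL_-)$. Revealing this generation can only reduce the error, so
$$\lambda\ge\int\frac{2\,dL_+\,dL_-}{dL_++dL_-}=\int\frac{\sqrt{dL_+\,dL_-}}{\cosh S}.$$

The measure $\sqrt{dL_+dL_-}$ is $e^{-h}$ times the law of a Poisson process of intensity $d\sqrt{p_{\rm c}(\tau|+)p_{\rm c}(\tau|-)}$. Under this law, $S$ is the sum over the points of $s(\tau)=\frac12\ln[p_{\rm c}(\tau|+)/p_{\rm c}(\tau|-)]$. It is centered, by the spin-flip symmetry. Since $s^2\le2\cosh s-2$, its variance is at most
$$d\sum_\tau\Big(\sqrt{p_{\rm c}(\tau|+)}-\sqrt{p_{\rm c}(\tau|-)}\Big)^2=2h .$$
Using $1/\cosh S\ge e^{-|S|}$ and Jensen's inequality,
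$$\lambda\ge e^{-h-\sqrt{2h}}.\tag{7}$$

**The first moment bound.** As in [7, 9], we have $d_{\rm det}\le k\ln2/B$. To see this, let $t>k\ln2/B$. Call $\sigma'\in\{\pm1\}^N$ *good* if $|\sum_i\sigma_i'|\le\gamma N$ and the frequencies of its patterns on the edges of $G(t)$ are within $\gamma$ of $p_{\rm j}$. The true $\sigma$ is good w.h.p.

Condition on a typical $\sigma$ and a typical number of edges. Fix $\sigma'$ with $|\sum_i\sigma'_i|\le\gamma N$ and $|\sum_i\sigma_i\sigma'_i|\le\gamma N$. By (5), each pattern has probability at most $(1+O_k(\gamma))2^{-k}$. By the method of types, $\sigma'$ is good with probability at most $\exp[-(tN/k)(B-o_\gamma(1))]$, which is $o(2^{-N})$ for $\gamma$ small. So w.h.p. every good $\sigma'$ has $|\sum_i\sigma_i\sigma_i'|>\gamma N$, and one of its two classes has bias at least $\gamma/4$.

The binary entropy of $y$ is at most $2\sqrt{y(1-y)}\,\ln2$. Hence $B\ge I(\tau_1;\tau_2,\dots,\tau_k)\ge(1-Z)\ln2$, and
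$$d_{\rm det}\le kd/h.\tag{8}$$

**Conclusion.** Let $P_d\ne\delta_{\bar\eta}$. If $\lambda\ge(\ln k)^2/k$, part (a) gives $d_{\rm det}\le(3+2k/(\ln k)^2)\,d$. Otherwise (7) gives $h\ge\ln k-O(\sqrt{\ln k})$, and we use (8). Taking the infimum over $d$ finishes the proof. ∎

## VI. Extremal examples

The computations in this section are of a standard kind. Related asymptotics are known for the hard-core model [19] and for XORSAT [20]. Theorems 1 and 2 are what show that these examples are extremal.

### A. The second moment

The *null model* is the hypergraph with the same number of edges, drawn uniformly. We use a transfer principle in the spirit of [21].

**Lemma 11.** *If $t<k\,d_2$, events of probability $e^{-\Omega(N)}$ in the null model have probability $o(1)$ for $G(t)$. The events may involve independent auxiliary randomness.*

*Proof.* Condition on the number $M$ of edges and on the label counts, all within $N^{2/3}$ of their means. The null probability remains $e^{-\Omega(N)}$, because each such $M$ has probability $e^{-o(N)}$.

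The second moment of the likelihood ratio is $\mathbb E\,[W_2(R)/W^2]^M$. Here $R$ is the matrix of joint frequencies of two independent uniform labelings with the given counts. There are polynomially many such matrices. By Stirling's formula and compactness, the second moment is at most
$$\exp\Big(N\max_R\Big[\frac tk\ln W_2(R)-{\rm KL}(R\,\|\,\bar\eta\otimes\bar\eta)\Big]+o(N)\Big)=e^{o(N)},$$
where the maximum is over couplings of $\bar\eta$ with itself. The Cauchy–Schwarz inequality concludes. ∎

*Proof of Corollary 4.* Suppose that $P_d\neq\delta_{\bar\eta}$ for some $d<d_2$, and choose $kd<t'<t<kd_2$. By Sec. IV D, w.h.p. some coloring in $\mathcal L(G(t'))$ passes the test on $G(t-t')$. Take the list to be empty on graphs that the planted model cannot produce. In the null model the same event has probability at most $e^{\ell_N-\Omega(N)}$, by Hoeffding's inequality. This contradicts Lemma 11. ∎

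Both examples have two labels and a weight of the form
$$w(\tau)=1+\theta\prod_iu(\tau_i),$$
where $\theta\ne0$ and $u$ is a non-zero function centered under $\bar\eta$. For such models
$$W_2(R)=1+\theta^2\big(\mathbb E_R[u(\tau)u(\tau')]\big)^k .$$

**Lemma 12.** *Such a model is undetectable at every degree $t<k\,d_2$.*

*Proof.* Choose $t<t''<kd_2$. Let $A$ be computed from $G(t)$ and $s_N=o(N)$ revealed labels. Trying all possible values of these labels gives at most $2^{s_N}$ candidate sets $A'$, among them $A$.

Fix $\gamma>0$. Consider the event that, for some candidate, the fraction of the edges of a fresh $G(t''-t)$ lying inside $A'$ differs from $(|A'|/N)^k$ by more than $\gamma$. Its null probability is $e^{-\Omega(N)}$, so by Lemma 11 it has probability $o(1)$.

On the other hand, by (5), the fraction for the set $A$ is
$$\Big(\frac{|A|}N\Big)^k+\theta\Big(\frac1N\sum_{i\in A}u(\sigma_i)\Big)^k+o(1)$$
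in probability. Since $\gamma$ is arbitrary, the bias of $A$ tends to 0. ∎

### B. Application 1: a rare label

We prove Theorem 3(a). Here $\theta=-1$ and $u(\tau)=(\tau-p)/(1-p)$, with $p<1/2$. Since $|u|\le1$, the weight $w$ is non-negative.

**The graph.** Write $R(1,1)=py$ with $y\in[0,1]$. Then $\mathbb E_R[uu']=p(y-p)/(1-p)^2$ and $|y-p|\le1-p$, so
$$\ln W_2(R)\le\frac{p^k(y-p)^2}{(1-p)^{k+2}} .$$
For Bernoulli laws, the inequality of Hoeffding and of Kearns and Saul [22] states that
$${\rm KL}(y\|p)\ge(y-p)^2\,\frac{\ln[(1-p)/p]}{1-2p}.$$
The last fraction is at least $\ln(1/p)$. Moreover ${\rm KL}(R\|\bar\eta\otimes\bar\eta)\ge p\,{\rm KL}(y\|p)$ by the chain rule. Hence $d_2\ge(1-p)^{k+2}d_p$. For small $p$, Lemma 12 gives undetectability at degree $(1-\delta)kd_p$.

**The tree.** Let $d=(1+\delta)d_p$. Starting from the true labels at depth $r$ and moving up, declare a vertex to be 1 unless it has a child edge whose $k-1$ children are all declared 1.

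At a given height, let $f$ be the probability that a 0 is declared 1, and $g$ the probability that a 1 is declared 0. Put $\gamma=p(1-g)+(1-p)f$. Below a label $\tau$, the number of edges whose children are all declared 1 is Poisson with mean
$$d\,\big[\gamma^{k-1}-u(\tau)(\gamma-f)^{k-1}\big].$$

Suppose that $f\le p^{1+\delta/2}$ and $g\le p^{\delta/4}$, as is true at the leaves. For small $p$ we then have $f\le\gamma\le2p$. At the next height,
$$g'\le d(k-1)f\gamma^{k-2}\le(1+\delta)(k-1)2^{k-2}\,p^{\delta/2}\ln(1/p)\le p^{\delta/4},$$
$$f'\le e^{-d\gamma^{k-1}}\le p^{(1+\delta)(1-g)^{k-1}}\le p^{1+\delta/2}.$$

The root is thus misclassified with probability at most $2p^{1+\delta/4}$, at every depth. Hence $a_{\rm inf}(d)\ge2p(1-p)-4p^{1+\delta/4}$. Together with Theorem 1(a), these bounds give $d_{\rm det}/d_{\rm rec}\to k$. ∎

### C. Application 2: parity checks

We prove Theorem 3(b). Here $\theta=1$ and $u(\tau)=\tau$. The model is spin-flip symmetric because $k$ is even.

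**The graph.** With $y=\mathbb E_R[\tau\tau']$ we have $W_2=1+y^k$, and the divergence is
$$\iota(y)=\tfrac12\big[(1+y)\ln(1+y)+(1-y)\ln(1-y)\big]\ge y^2/2 .$$
Fix $\delta\in(0,1)$ and let $k$ be large. If $|y|\le1-\delta$, then $\ln W_2\le y^2(1-\delta)^{k-2}\le\iota(y)$. If $|y|>1-\delta$, then $\iota(y)/\ln W_2\ge\iota(1-\delta)/\ln2$. Since $\iota(1)=\ln2$, we get $d_2\ge1-o(1)$. Lemma 12 gives $d_{\rm det}\ge(1-o(1))k$.

**The tree.** The root is determined as soon as one of its edges has all its children determined. The probability of this event obeys $y_{r+1}=1-\exp(-d\,y_r^{k-1})$, with $y_0=1$.

Take $d=\ln k+2\ln\ln k$. If $1-y_r\le1/(k\ln k)$, then $y_r^{k-1}\ge1-1/\ln k$, and for large $k$
$$1-y_{r+1}\le\frac{e^{1+o(1)}}{k(\ln k)^2}\le\frac1{k\ln k}.$$
Hence $d_{\rm rec}\le(1+o(1))\ln k$. Theorem 2(b) supplies the matching upper bound on the ratio. ∎

## VII. Conclusions

For Poisson degrees, the typology of [1] obeys a quantitative constraint: the recovery threshold exceeds the reconstruction threshold by a factor of at most $k$. With a vanishing fraction of revealed labels, the same factor suffices to reach any accuracy attained on the tree. The factor is optimal for each $k$. Under a spin-flip symmetry it drops to $(1+o(1))\,k/\ln k$, which is optimal along even $k$.

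Several questions remain. Our interpolation relies on Poisson degrees, and we have no analogue for regular hypergraphs. We do not know whether an arbitrarily slowly growing number of revealed labels suffices outside the cases of Theorem 1(c). Finally, the example of Theorem 3(a) needs a rare label. It would be interesting to know whether the ratio is $O(k/\ln k)$ for every fixed prior.

## Appendix A: Proof of Lemma 5

We first recall the pinning argument of [10, 15]. Let $\mathcal F$ be either $D$ or $(D,X)$, and let $i_1,i_2,\dots$ be independent uniform vertices. Let $H_s$ be the entropy of $\sigma_{i_{s+1}}$ given $\mathcal F$, these vertices, and $\sigma_{i_1},\dots,\sigma_{i_s}$. The sequence $H_s$ is non-increasing and lies in $[0,\ln q]$.

Given $\mathcal F$ and $s$ revealed labels, the labels of $k$ further uniform vertices have mean total correlation $\sum_{l=0}^{k-1}(H_s-H_{s+l})$. Its average over $s<\Theta_N$ is at most $k^2\ln q/\Theta_N$. By Pinsker's inequality, the law of these $k$ labels given $(\mathcal F,U)$ is within $o(1)$ of the product of its marginals, in mean total variation. The same then holds for two labels.

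For every continuous $g$ and every $\tau$, expanding the square now shows that
$$\frac1N\sum_ig(\alpha_i)\big(\mathbb 1\{\sigma_i=\tau\}-\alpha_i(\tau)\big)\quad\text{and}\quad\frac1N\sum_ig(\alpha_i,\beta_i,x_i)\big(\mathbb 1\{\sigma_i=\tau\}-\beta_i(\tau)\big)$$
tend to 0 in $L^2$. The empirical laws $\Gamma_N$ lie in a compact space, so they converge in distribution along subsequences. Taking $g$ in a countable dense set, any limit almost surely has the first two calibration properties. The third holds because $x$ has type $Q$.

Let $\omega_e=N^k\,\mathbb P(e|\sigma)$. These numbers are uniformly bounded, and $\max_e|\omega_e-w(\sigma_e)|\to0$ in probability. We have
$$I(X;e\,|\,D,U)=\mathbb E\,\frac1{N^k}\sum_e\Big[\Lambda\big(\mathbb E[\omega_e|D,X,U]\big)-\Lambda\big(\mathbb E[\omega_e|D,U]\big)\Big].$$
By the approximate independence above and the uniform continuity of $\Lambda$ on bounded intervals, this equals $\mathbb E\,\mathcal E(\Gamma_N)+o(1)$.

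A hint depends on a single label, so $I(X;y|D,U)=\mathbb E\,\mathcal H(\Gamma_N)$ exactly. Both functionals are bounded and weakly continuous, which gives the two limits. ∎

## Appendix B: Proof of Lemma 8

### 1. Rounding

Let $\epsilon_N=\mathbb E\|\tilde X-X^j\|$, and choose integers $K=K_N\to\infty$ with $K^2\epsilon_N\to0$. Cut $\mathbb R^\chi$ into cubes of side $1/K$, and round each point of $\Delta$ to a fixed point of $\Delta$ in the same cube.

Under a uniform random shift of the grid, two points at distance $\ell$ are separated with probability at most $qK\ell$. So for some deterministic shift, $[X^j]$ and $[\tilde X]$ differ on average at no more than $qK\epsilon_NN=o(N/K)$ sites.

The set of sites is determined by $D$ and has mean size $O(N)$. Each site takes at most $(K+1)^q$ rounded values. Specifying the sites of disagreement and their values therefore costs entropy $o(N)$. Hence $H([X^j]\,|\,D)\le H(\tilde X|D)+o(N)=o(N)$.

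### 2. Propagation

Fix $r\ge1$. For an array $X$ indexed by the sites of $S_j$, define an array $\Psi_r(X)$ indexed by the sites of $S_{j+1}$. It is computed like $X^{j+1,r}$, except for the inputs at depth $r$. At a vertex $v$ of depth $r$, reached through the edge $e$, the true label is replaced by

- $X_{(v,e)}$, if $e$ belongs to $S_j$;
- $X_v$, if $e$ belongs to $G_{j+1}$.

If a normalization vanishes we output $\bar\eta$. The array $\Psi_r(X)$ is a function of $(X,D)$.

**Exact inputs.** Take $X=X^j$. By the choice of $r_N$ we may work on the limiting tree. Condition on the first $r$ generations of the $S_{j+1}$-tree, their labels, and their $S_{j+1}$-hints at depths less than $r$. The inputs depend on disjoint subtrees. They are independent outputs of the $Q_N$-channel applied to the labels at depth $r$, where $Q_N=T_j^{\,r_N}(P_d^{(0)})\succeq P$.

Thus $\Psi_r(X^j)$ is a posterior of the root, based on less information than $X^{j+1,r}$. By (3), the laws of both lie between $P$ and $P_d^{(r)}$. By (4), their mean square distance is at most $\delta_r$. The same bound holds between $X^{j+1,r}$ and $X^{j+1}$. The mean number of sites is at most $(1+d)N$, so
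$$\limsup_{N\to\infty}\ \mathbb E\|\Psi_r(X^j)-X^{j+1}\|\le2(1+d)\sqrt{\delta_r}.\tag{9}$$

**Approximate inputs.** We claim that, for fixed $r$,
$$\mathbb E\|\Psi_r(\tilde X)-\Psi_r(X^j)\|\to0.\tag{10}$$
By part (i) we may take $\tilde X=[X^j]$, so that all the inputs are perturbed by $o(1)$ uniformly.

The size of the explored tree, including its hints, is tight. Given its shape, the output is a ratio of fixed multilinear polynomials in the inputs and the hints. With exact inputs, the denominator $\mathcal Z$ is the density of these variables with respect to a product probability measure. Hence $\mathbb P(\mathcal Z\le\zeta)\le\zeta+o(1)$ for every $\zeta>0$. Where $\mathcal Z\ge\zeta/2$, the ratio is uniformly continuous. This proves (10).

By (9) and (10), we can let $r\to\infty$ slowly enough with $N$ that $\mathbb E\|\Psi_r(\tilde X)-X^{j+1}\|\to0$. A fine rounding of $\Psi_r(\tilde X)$ is discrete and is a function of $(\tilde X,D)$. Its entropy given $D$ is at most $H(\tilde X|D)=o(N)$. So $X^{j+1}$ is decodable from $D$. ∎
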